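# Product-line Pricing under Mixed Logit Demand with Entropic Risk Aversion: The Exact Boundary between Convexity and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study product-line pricing under discrete mixed multinomial logit (MMNL) demand for a seller with an entropic (exponential-utility) criterion. The criterion has coefficient $\theta>0$ for uncertainty about a customer's segment and $\kappa\ge 0$ for uncertainty about her choice. When price sensitivities range over $[b_L,b_H]$, one inequality decides tractability:
$$\frac{b_H}{\theta}+\frac{b_H-b_L}{\kappa}\le 1 .$$
If it holds, a change of variables makes the problem strictly convex for any number of products, any number of segments, and any attraction values. The optimal prices are unique, and $\varepsilon$-optimal prices can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. If it fails, approximating the optimal value within some constant additive error is NP-hard.

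The risk-neutral MMNL problem lies outside the convex region, but the convexity still constrains it. When sensitivities do not vary by segment, every stationary point of expected profit is the unique solution of an associated convex program. If, in addition, segment sizes are independently perturbed, we bound the expected number of local maxima with no explicit dependence on the number of products. For a risk-neutral seller facing mixed constant-elasticity-of-substitution (CES) demand with common elasticity $\sigma>1$, the boundary between convexity and NP-hardness is exactly $\sigma=2$.

Keywords: *Pricing, Mixed Multinomial Logit, Risk Aversion, Robustness, Computational Complexity*

## 1 Introduction

A firm that sells one product line to several customer segments usually posts one price list for all of them. With a single logit segment, choosing that list is easy, because profit is concave in market shares. Li, Webster, Mason and Kempf (2019), in work with Intel, showed that two segments can destroy this concavity. They rewrote all segment profits in one set of coordinates, studied the case of nearly identical segments, and otherwise relied on local search from random starting points. The global methods developed since then have worst-case guarantees that are exponential in the number of segments or products.

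We ask whether the concavity of the logit model survives mixing in another form, with no limit on the number of segments or on their differences in taste. It does. When sensitivities do not vary by segment and are at most $b$, the functions $e^{-b r_k}$ are simultaneously convex in suitable coordinates, where $r_k$ is the profit from segment $k$. This leads to a second question: how much aversion to risk, or to model error, makes every MMNL pricing problem convex?

Consider three sellers. Seller 1 trusts the choice model of each segment but doubts the segment sizes, and guards against other sizes with a relative-entropy penalty of weight $1/\theta$. Seller 2 maximizes expected exponential utility with risk aversion $\theta$. Seller 3 is risk neutral, and its customers divide a budget among products according to segment-specific CES preferences. Table 1 gives the answer for each. When the stated condition fails, the problem is NP-hard.

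Table 1: Three Special Cases of the Boundary.

| Seller | Demand | Condition for convexity |
|---|---|---|
| 1 | MMNL, sensitivities at most $b_H$ and equal across segments | $\theta\ge b_H$ |
| 2 | MMNL, arbitrary sensitivities in $[b_L,b_H]$ | $\theta\ge 2b_H-b_L$ |
| 3 | Mixed CES, common elasticity $\sigma>1$ | $\sigma\le 2$ |

All three rows follow from Theorem 1, which classifies a two-parameter family of criteria for every interval of sensitivities. To our knowledge, it gives the first polynomial-time global solution of a mixed logit pricing problem that leaves the number of segments and their attraction values unrestricted. It also allows sensitivities to vary by both product and segment. On the convex side, the efficient frontier against market share is tractable too.

The theorem does not make risk-neutral MMNL pricing easy, and the risk aversion it requires is substantial. Its hardness half shows that no smaller amount suffices in general. For the risk-neutral problem with segment-independent sensitivities, Theorem 2 describes the stationary points and bounds how many of them are local maxima on average.

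Section 2 discusses related work. Section 3 presents the model and the classification, Section 4 applies it, and Section 5 concludes. Proofs are in the appendix.

## 2 Prior Research

Logit profit is not concave in prices (Hanson and Martin 1996), but it is concave in market shares (Dong et al. 2009, Li and Huh 2011). Mixtures of logits can approximate general random utility models (McFadden and Train 2000), which makes the loss of concavity found by Li et al. (2019) important. Their search for coordinates in which every segment is well behaved is our starting point.

For risk-neutral MMNL pricing, van de Geer and den Boer (2022) give an approximation scheme that is polynomial in the number of products and exponential in the number of segments. Pham and Mai (2026) extend such guarantees to constrained prices. Both require sensitivities to be equal across segments. Pham and Mai use the exponential change of variables that we use, and show that it makes single-segment revenue quasiconcave. Marandi and Lurkin (2023) handle general sensitivities by spatial branch-and-bound. Zhu et al. (2026) prove NP-hardness on finite price grids and develop integer programming methods for that setting.

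Risk and robustness have been studied mainly without segments. Li and Webster (2023) consider risk-adjusted pricing under logit and nested logit demand. Mai and Jaillet (2019) consider convex parameter uncertainty under homogeneity or separability assumptions. Lim and Shanthikumar (2007) connect relative-entropy robustness with exponential utility in dynamic pricing. Our two-level criterion is the one of Hansen and Sargent (2007), and is a case of the smooth ambiguity model of Klibanoff et al. (2005). For price competition, Aksoy-Pierson et al. (2013) prove existence of equilibrium under MMNL for single-product firms with bounded shares. Nocke and Schutz (2018) treat multiproduct firms under demand systems that include unmixed logit and CES.

Several of our tools have antecedents elsewhere. When a segment's exponents are the same for all products, our convexity statement reduces to the inequality of Beckenbach (1950) and Dresher (1953) for ratios of power sums, or to a limit of it. We need a version with product-dependent exponents and prove it directly. Our reduction uses the idea that concave powers favor sparse solutions, as in the hardness of $\ell_p$ minimization for $p<1$ (Ge et al. 2011). The new step is a ladder of products that produces such a power exactly when the convexity condition fails. Luo and Zhang (2008) show that the way users' payoffs are aggregated can similarly decide tractability in wireless power control. The count in Theorem 2 is an argument of Kac–Rice type.

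## 3 Analysis of the Price Optimization Problem

There are $n$ products and $m$ segments, with segment weights $w_k>0$ that sum to one. Product $i$ has price $p_i$, cost $c_i$ and margin $z_i=p_i-c_i\ge 0$. The no-purchase option has index $0$ and margin $z_0=0$. In segment $k$, product $i$ has sensitivity $b_{ik}\in[b_L,b_H]$, where $b_L>0$, and attraction $A_{ik}>0$ when priced at cost. The choice probabilities are
$$q_{ik}(\mathbf z)=\frac{A_{ik}e^{-b_{ik}z_i}}{D_k},\qquad q_{0k}(\mathbf z)=\frac1{D_k},\qquad D_k=1+\sum_{j=1}^nA_{jk}e^{-b_{jk}z_j}.$$
Segment profit is $r_k(\mathbf z)=\sum_i z_iq_{ik}$, and expected profit is $\pi(\mathbf z)=\sum_kw_kr_k(\mathbf z)$.

Fix $\theta>0$ and $\kappa\ge0$. The seller maximizes
$$V(\mathbf z)=-\frac1\theta\log\sum_{k=1}^m w_ke^{-\theta v_k(\mathbf z)},\qquad\text{where}\quad v_k(\mathbf z)=-\frac1\kappa\log\sum_{i=0}^nq_{ik}e^{-\kappa z_i}\tag{1}$$
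and $v_k=r_k$ if $\kappa=0$. As $\theta$ and $\kappa$ tend to zero, $V$ tends to $\pi$.

The criterion has two readings. First, if $\theta=\kappa$, then $V$ is the certainty equivalent of the margin from one customer under exponential utility. If $\theta=T\kappa$, it is the certainty equivalent per customer when $T$ customers all come from the same unknown segment.

Second, the Gibbs variational formula gives
$$V(\mathbf z)=\min_{w',q'}\Big\{\sum_kw_k'\Big[\sum_iq'_{ik}z_i+\frac1\kappa \mathrm{KL}(q'_k\|q_k)\Big]+\frac1\theta \mathrm{KL}(w'\|w)\Big\},$$
where KL is relative entropy and $q'=q$ if $\kappa=0$. Thus $\theta$ measures distrust of the segment sizes, and $\kappa$ measures distrust of the choice model. The worst-case choice model is again a logit, with margin sensitivities $b_{ik}+\kappa$.

We first bound the relevant margins. Let $\rho_k=\sup_{\mathbf z}r_k(\mathbf z)$ be the stand-alone optimal profit of segment $k$, and let $Z=\max_k[3+\log(1+\sum_iA_{ik})]/b_L$.

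**Lemma 1.** *For every $k$, we have $0\le v_k\le r_k\le\rho_k\le[1+\log(1+\sum_iA_{ik})]/b_L$. Moreover, $\partial v_k/\partial z_i>0$ when $z_i=0$, and $\partial v_k/\partial z_i<0$ when $z_i\ge Z$.*

### 3.1 Characterizing the Objective Function

Let $\bar b_i=\max_kb_{ik}$ and $\underline b_i=\min_kb_{ik}$. We describe each product by its attraction in its most price-sensitive segment, up to a constant factor:
$$x_i=e^{-\bar b_iz_i}\in(0,1].$$
Write $G_k(\mathbf x)=e^{-\theta v_k}$. Maximizing $V$ is the same as minimizing $F(\mathbf x)=\sum_kw_kG_k(\mathbf x)$. For $\kappa=0$, we read $0/\kappa$ as $0$ and a positive number divided by $\kappa$ as $+\infty$.

**Proposition 1.** *Suppose that*
$$\frac{\bar b_i}{\theta}+\frac{\bar b_i-\underline b_i}{\kappa}\le1\quad\text{for every product }i.\tag{2}$$
*Then every $G_k$, and hence $F$, has a positive definite Hessian on $(0,1]^n$.*

Condition (2) involves neither the attractions nor the segment sizes. Its first term accounts for the level of price sensitivity, and its second for the spread of sensitivity across segments. For $\kappa=0$, it says that sensitivities do not vary by segment and that $\theta\ge\max_ib_i$.

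### 3.2 Optimization and Its Limits

An instance consists of rational numbers $w_k$, $A_{ik}$ and $b_{ik}$. Our main result shows that condition (2) is exactly what tractability requires.

**Theorem 1.** *Fix rational numbers $\theta>0$, $\kappa\ge0$ and $0<b_L\le b_H$. Consider all instances with sensitivities in $[b_L,b_H]$, and the inequality*
$$\frac{b_H}{\theta}+\frac{b_H-b_L}{\kappa}\le1.\tag{3}$$

*(i) If (3) holds, then $V$ has exactly one stationary point, which is its unique maximizer. Margins whose value is within $\varepsilon$ of the optimum can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. The same holds for all instances that satisfy (2).*

*(ii) If (3) fails, then there is a constant $\delta>0$ such that approximating $\max V$ within additive error $\delta$ is NP-hard. This holds even if all sensitivities lie in $\{b_L,b_H\}$ and $\max_k\sum_iA_{ik}$ is bounded by a constant. Moreover, in some instance $V$ has a disconnected superlevel set, so that no homeomorphic change of variables makes it quasiconcave.*

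The algorithm in part (i) minimizes $F$ over a box and returns the prices $p_i=c_i-(\log x_i)/\bar b_i$. It needs no restarts and no branching.

Part (ii) rests on cannibalization along a ladder of products. Suppose the firm cuts the price of the cheapest product, multiplying its attraction by $y$. Some buyers of the next product then trade down. The firm responds by cutting that price too, and the adjustment travels up the ladder.

In our construction, the total cost of these adjustments, measured in $F$, behaves like $y^\gamma$. When $\kappa>b_H-b_L$, the exponent of a long ladder approaches
$$\frac{\theta}{b_H}\Big(1-\frac{b_H-b_L}{\kappa}\Big),$$
which is below one exactly when (3) fails. The firm then prefers one deep discount to several shallow ones. Deciding which products to discount encodes an exact cover problem.

Part (ii) is a worst-case statement, and particular instances outside the region may be well behaved. To give a sense of scale, take $\theta=\kappa$ and the Intel sensitivities in Table 3 of Li et al. (2019). Condition (2) becomes $\theta\ge0.03355$ per dollar, a risk tolerance of about \$30. This is conservative for products priced at several hundred dollars.

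### 3.3 Efficient Frontier with Market Share

Li et al. (2019) trade off profit against total market share by varying a Lagrange multiplier. The no-purchase probability $Q(\mathbf x)=\sum_kw_k/D_k$ is convex in our coordinates. Under (2), a multiplier search on $F+\omega Q$ therefore finds the whole frontier.

**Proposition 2.** *Assume (2), and let $\bar q$ be less than the total share at zero margins. The problem $\max\{V:1-Q\ge\bar q\}$ has a unique solution, and this solution minimizes $F+\omega Q$ for some $\omega\ge0$. With the parameters fixed as in Theorem 1, margins that come within $\varepsilon$ of both the optimal value and the share target can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

## 4 Applications

### 4.1 Expected Profit under MMNL

Suppose that $b_{ik}=b_i$, and let $\beta=\max_ib_i$. Proposition 1 with $\kappa=0$ and $\theta=\beta$ gives
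$$\pi=-\frac1\beta\sum_kw_k\log G_k(\mathbf x),$$
where each $G_k$ is strictly convex. Maximizing expected profit is therefore the same as minimizing a weighted geometric mean of convex functions.

**Theorem 2.** *Assume $b_{ik}=b_i$ for all $i$ and $k$.*

*(i) A margin vector $\mathbf z^\circ$ is a stationary point of $\pi$ if and only if*
$$\sum_kw_k\,e^{-\beta[r_k(\mathbf z)-r_k(\mathbf z^\circ)]}>1\quad\text{for all }\mathbf z\ne\mathbf z^\circ.$$

*(ii) Let $w_k$ be proportional to $e^{\xi_k}$, where $\xi_1,\dots,\xi_m$ are independent and each has a unimodal density bounded by $\phi$. Consider the stationary points of $\pi$ with negative semidefinite Hessian, which include all local maxima. Their expected number is at most*
$$\prod_{k=1}^m(1+\phi\beta\rho_k).$$

Part (i) gives a global meaning to the output of local search. From any stationary point, every price change, however large, strictly lowers the profit from some segment.

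Part (ii) bounds the number of peaks among which a multistart method must choose. The bound is exponential in $m$, but the products enter only through $\beta\rho_k$. By Lemma 1, $\rho_k$ grows at most logarithmically in total attraction. With a common sensitivity, $\beta\rho_k$ equals the odds of purchase in segment $k$ at that segment's own optimal prices.

### 4.2 Mixed CES Demand

Suppose that segment $k$ has budget $w_k$ and spends the fraction
$$\frac{A_{ik}(p_i/c_i)^{1-\sigma}}{1+\sum_jA_{jk}(p_j/c_j)^{1-\sigma}}$$
of it on product $i$, where $p_i\ge c_i>0$ and $\sigma>1$. Put $z_i=\log(p_i/c_i)$. The spending shares are then logit probabilities with sensitivity $\sigma-1$, and each dollar spent on product $i$ earns $1-e^{-z_i}$. Ordinary profit therefore equals $1-e^{-V}$ with $\theta=\kappa=1$.

**Corollary 1.** *Fix a rational $\sigma>1$, and consider a risk-neutral seller facing mixed CES demand. If $\sigma\le2$, profit is strictly concave in the variables $p_i^{1-\sigma}$ and can be maximized within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. If $\sigma>2$, approximating the optimal profit within some constant additive error is NP-hard.*

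### 4.3 Price Competition

Let several firms own disjoint sets of products. Each maximizes its own criterion (1) and assigns zero margin to its rivals' sales.

**Corollary 2.** *If each firm's parameters satisfy (2) for its own products, then a pure-strategy Nash equilibrium exists, and the equilibria are exactly the solutions of the first-order conditions. In particular, this holds for risk-neutral multiproduct firms under mixed CES demand with $1<\sigma\le2$.*

No bound on market shares is needed.

## 5 Conclusion

The convex structure of logit pricing survives arbitrary differences in attraction once segment values are placed on an exponential scale. For entropic criteria, inequality (3) gives the exact amount of risk aversion that turns this structure into a tractable problem. Inside the region, optimal prices and the market share frontier come from convex programs. Outside it, even approximate optimization is NP-hard.

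The same structure limits the local maxima of expected profit when sensitivities do not vary by segment, and it settles the complexity of risk-neutral pricing under mixed CES demand with a common elasticity. We leave open the corresponding boundary for other risk criteria, such as conditional value-at-risk.

## A Appendix

### A.1 Proof of Lemma 1

Margins are nonnegative, so $v_k\ge0$. Jensen's inequality gives $v_k\le r_k$. For any $t\ge0$,
$$r_k\le t+\sum_iA_{ik}e^{-b_Lz_i}(z_i-t)_+\le t+\frac{e^{-b_Lt}}{b_L}\sum_iA_{ik}.$$
Taking $t=\log(1+\sum_iA_{ik})/b_L$ gives the bound on $\rho_k$. Differentiating (1) gives
$$\frac{\partial v_k}{\partial z_i}=\begin{cases}q_{ik}\big[(b_{ik}+\kappa)e^{-\kappa(z_i-v_k)}-b_{ik}\big]/\kappa,&\kappa>0,\\ q_{ik}\big[1-b_{ik}(z_i-v_k)\big],&\kappa=0.\end{cases}$$
This is positive at $z_i=0$. Since $1+\kappa/b_{ik}\le e^{\kappa/b_{ik}}$, it is negative when $z_i-v_k>1/b_{ik}$, and in particular when $z_i\ge Z$. ∎

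### A.2 Proof of Proposition 1

Fix a segment and drop its index. Fix $\mathbf x$ and a direction $\mathbf d\ne0$, and let primes denote derivatives in that direction. Put $u_i=d_i/x_i$. Expectations are over $i\in\{0,\dots,n\}$, and every expression containing $u$ is zero at $i=0$. Let $\mathbb E$ denote expectation under the choice probabilities.

*Case $\kappa>0$.* Put $\nu=\theta/\kappa$, $t_i=b_i/\bar b_i$ and $s_i=(b_i+\kappa)/\bar b_i$. Then
$$G=(N/D)^\nu,\qquad N=1+\sum_iA_ix_i^{s_i},\qquad D=1+\sum_iA_ix_i^{t_i}.$$
Since $0<t_i\le1$, we have $D''\le0$. Multiplying (2) by $\kappa/\bar b_i$ and using $b_i\ge\underline b_i$ gives $s_i\ge1+1/\nu$. Hence $s_i(s_i-1)\ge s_i^2/(1+\nu)$.

Let $\tilde{\mathbb E}$ denote expectation under the probabilities $A_ix_i^{s_i}/N$, with probability $1/N$ at $i=0$. Put $X=N'/N=\tilde{\mathbb E}[su]$ and $Y=D'/D$. Then
$$\frac{G''}{\nu G}=\tilde{\mathbb E}[s(s-1)u^2]-X^2-\frac{D''}{D}+Y^2+\nu(X-Y)^2 .$$
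Minimizing over $Y$ shows that $Y^2+\nu(X-Y)^2\ge\nu X^2/(1+\nu)$. Therefore
$$\frac{G''}{\nu G}\ge\frac{\tilde{\mathbb E}[(su)^2]-X^2}{1+\nu}.$$
The numerator is the variance of $su$. It is positive, because $su$ is zero at $i=0$ and nonzero at some product.

*Case $\kappa=0$.* Here (2) gives $b_i=\bar b_i\le\theta$. Thus $D$ is affine in $\mathbf x$, and $rD=-\sum_iA_ix_i(\log x_i)/b_i$. Differentiating twice gives $r''=-\mathbb E[u^2/b]-2r'\,\mathbb E[u]$. Therefore
$$\frac{G''}{G}=\theta^2r'^2-\theta r''\ge(\theta r'+\mathbb E[u])^2+\mathbb E[u^2]-(\mathbb E[u])^2>0.\qquad∎$$

### A.3 Proof of Theorem 1(i) and Proposition 2

Inequality (3) implies (2). By Lemma 1, $V$ attains its maximum, and every maximizer lies in $(0,Z)^n$. Stationary points of $V$ correspond to stationary points of $F$. By Proposition 1 there is at most one, so there is exactly one.

Choose an integer $K\ge2b_HZ$ that is polynomially bounded in the input length. The box $B=[2^{-K},1]^n$ contains the minimizer. On $B$ we have $e^{-\theta Z}\le F\le1$. The formulas in A.1 show that $\|\nabla F\|$ is at most exponential in a polynomial of the input length. Both $F$ and $\nabla F$ can be evaluated in time polynomial in the input length and the number of bits of precision.

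The ellipsoid method minimizes such a convex function over $B$ within $\varepsilon'$ in time polynomial in the input length and $\log(1/\varepsilon')$ (Grötschel et al. 1988). An error $\varepsilon'$ in $F$ causes an error of at most $\varepsilon'e^{\theta Z}/\theta$ in $V$. This proves Theorem 1(i).

For Proposition 2, each $D_k$ is positive and concave in $\mathbf x$, so $Q$ is convex. Lowering a margin that exceeds $Z$ to $Z$ reduces both $F$ and $Q$, so we may again work on $B$. The problem is to minimize a strictly convex function over a nonempty compact convex set, and it has a unique solution. The point $\mathbf x=\mathbf 1$ satisfies the share constraint strictly, so Slater's condition gives the multiplier $\omega$.

For the computation, bisect on a level $f$. At each step, minimize the convex function $\max\{F-f,\;Q-(1-\bar q)\}$ over $B$ as above. ∎

### A.4 Proof of Theorem 1(ii)

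We use the following result on bounded three-dimensional matching (Petrank 1994, Theorem 4.4). The input is a set $U$ and a family of three-element subsets of $U$, called triples, with each element in one, two or three triples. There is a constant $\varepsilon_0\in(0,1)$ for which it is NP-hard to distinguish between two cases:

- **Yes:** some disjoint triples cover $U$.
- **No:** any disjoint triples cover at most $(1-\varepsilon_0)|U|$ elements.

**The exponent.** Rescale money so that $b_H=1$. Write $b=b_L\le1$ and $s=b+\kappa$. For an integer $h\ge1$, define $\gamma>0$ by
$$\frac1\gamma=\frac1\theta\Big(s^{-h}+\kappa\sum_{\ell=1}^hs^{-\ell}\Big).\tag{4}$$
Since (3) fails, we can fix $h$ so that $\gamma<1$:

- If $s>1$, the right side of (4) tends to $\kappa/[\theta(s-1)]$ as $h\to\infty$. This exceeds one exactly when (3) fails.
- If $s<1$, or if $s=1$ and $\kappa>0$, the right side tends to infinity.
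- If $s=1$ and $\kappa=0$, then $\gamma=\theta$, and the failure of (3) says that $\theta<1$.

**The construction.** For each triple $j$, create a ladder of products $(j,0),\dots,(j,h)$. For a large constant $M$, write their margins as
$$z_{j\ell}=(\ell+1)M-\log y_{j\ell},\qquad 0<y_{j\ell}\le e^{(\ell+1)M}.$$
By choosing its attraction parameter, we can make the term of this product in a segment's denominator any positive multiple of $y_{j\ell}$ (using sensitivity $1$) or of $y_{j\ell}^b$ (using sensitivity $b$).

For now we allow zero attractions and real constants. There are three kinds of segments:

- Element segment $e$ considers the products $(j,0)$ with $j\ni e$.
- Rung segment $(j,\ell)$, for $0\le\ell<h$, considers $(j,\ell)$ and $(j,\ell+1)$.
- Top segment $(j,h)$ considers only $(j,h)$.

Table 2 lists the product terms in their denominators, with the index $j$ dropped within a ladder.

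Table 2: Product Terms, with $\eta=e^{-\kappa M/2}$ and $K=\sqrt M$.

| Segment | $\kappa>0$ | $\kappa=0$ |
|---|---|---|
| Element | $y_{j0}/\eta$ for each $j\ni e$ | $y_{j0}/K$ for each $j\ni e$ |
| Rung $\ell$ | $\eta^{-(2\ell+3)}y_\ell^b$ and $\eta^{-(2\ell+4)}y_{\ell+1}$ | $M^2y_\ell^b/K$ and $M^2y_{\ell+1}$ |
| Top | $\eta^{-(2h+3)}y_h$ | $M^2y_h$ |

To each segment we attach a term $T$ that equals $e^{-\theta v}$ times a positive constant depending on $M$.

For $\kappa>0$, put $\nu=\theta/\kappa$. Let $\lambda_\ell=\gamma/(\nu s^{\ell+1})$ for $\ell<h$ and $\lambda_h=\gamma/(\theta s^h)$. By (4), $\sum_{\ell=0}^h\lambda_\ell=1$. Since $e^{-\kappa z_\ell}=\eta^{2\ell+2}y_\ell^\kappa$, substitution in (1) shows that we may take
$$T_e=\frac\gamma\nu\left(\frac{1+\eta\sum_{j\ni e}y_{j0}^{1+\kappa}}{\eta+\sum_{j\ni e}y_{j0}}\right)^{\nu},\qquad T_h=\lambda_h\left(\frac{\eta+y_h^{1+\kappa}}{\eta^{2h+3}+y_h}\right)^{\nu},$$
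$$T_\ell=\lambda_\ell\left(\frac{\eta+y_\ell^s+\eta y_{\ell+1}^{1+\kappa}}{\eta^{2\ell+4}+\eta y_\ell^b+y_{\ell+1}}\right)^{\nu}\quad(\ell<h).$$
For $\kappa=0$, with $r_e$, $r_\ell$ and $r_h$ denoting the segment profits, take
$$T_e=e^{\theta(K-r_e)},\qquad T_\ell=e^{\theta((\ell+2)M-K-r_\ell)}\ \ (\ell<h),\qquad T_h=e^{\theta((h+1)M-r_h)}.$$

In both cases, define
$$\Lambda_e=T_e+\sum_{j\ni e}\sum_{\ell=0}^hT_{j\ell}.$$
Choose the segment weights so that $F$ is proportional to $\sum_e\Lambda_e$. Each ladder term appears three times in this sum.

Call $e$ *good* if one triple $j\ni e$ has $y_{j0}\ge2/3$ and every other triple containing $e$ has $y_{j0}\le1/3$. Otherwise call it *bad*.

**Lemma 2.** *Let $\mu=1+\gamma\kappa/\theta$. There is a constant $g>0$ such that, for every $\tau>0$ and all sufficiently large $M$:*

*(a) $\Lambda_e\ge\mu-\tau$ at all margins;*

*(b) $\Lambda_e\ge\mu+g$ whenever $e$ is bad;*

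*(c) there are two settings of a ladder, "on" and "off," such that $\Lambda_e\le\mu+\tau$ whenever one ladder containing $e$ is on and the others are off.*

*None of these choices depends on the matching instance.*

*Proof.* The function $\Lambda_e$ depends on the instance only through the number of triples containing $e$. This number is at most three, so we may fix it.

We prove the following claim. *Along any sequence of points with $M\to\infty$ and $\Lambda_e$ bounded, there is a subsequence on which all $y_{j\ell}$ converge to finite limits $a_{j\ell}$ and $\liminf\Lambda_e\ge\mu$. The inequality is strict unless $(a_{j0})_{j\ni e}$ is a standard basis vector.*

The claim gives (a) by contradiction. If (b) failed for every $g$, there would be bad points with $M\to\infty$ and $\limsup\Lambda_e\le\mu$. Along a subsequence, their bottom coordinates would converge to a standard basis vector. Those points would eventually be good, a contradiction.

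Write $S=\sum_{j\ni e}a_{j0}$. Since $0<\gamma<1$,
$$\sum_{j\ni e}a_{j0}^\gamma\ge S^\gamma,\quad\text{with equality only if at most one }a_{j0}\text{ is positive.}\tag{5}$$

*The claim for $\kappa>0$.* All terms are positive, so each is bounded. Boundedness of $T_h$ gives $y_h^{1+\kappa}\le C(1+y_h)$ for a constant $C$, so $y_h$ is bounded. Boundedness of $T_\ell$ gives $y_\ell^s\le C(1+y_\ell^b+y_{\ell+1})$. Since $s>b$, downward induction bounds every $y_\ell$. Pass to a convergent subsequence.

If $a_\ell>0$, then $a_{\ell+1}>0$, since otherwise $T_\ell\to\infty$. So in a ladder with $a_0>0$, all limits are positive, and
$$\lim\sum_{\ell=0}^hT_\ell=\sum_{\ell<h}\lambda_\ell\Big(\frac{a_\ell^s}{a_{\ell+1}}\Big)^\nu+\lambda_ha_h^\theta\ \ge\ a_h^{\theta\lambda_h}\prod_{\ell<h}\Big(\frac{a_\ell^s}{a_{\ell+1}}\Big)^{\nu\lambda_\ell}=a_0^\gamma.\tag{6}$$
The inequality is the weighted arithmetic–geometric mean inequality, and the product telescopes by the choice of the $\lambda_\ell$. If $a_0=0$, the lower bound $a_0^\gamma$ is trivial.

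Boundedness of $T_e$ gives $S>0$. By (5),
$$\liminf\Lambda_e\ge\frac\gamma\nu S^{-\nu}+\sum_{j\ni e}a_{j0}^\gamma\ge\frac\gamma\nu S^{-\nu}+S^\gamma\ge1+\frac\gamma\nu=\mu.$$
The last inequality is strict unless $S=1$. Together with the equality condition in (5), this proves the claim.

*Part (c) for $\kappa>0$.* Let "on" be $y_0=\dots=y_h=1$. Its ladder sum tends to $1$ as $M\to\infty$.

For "off," fix a small $\alpha>0$, put $y_0=\alpha^{1/\gamma}$, and define $y_{\ell+1}$ by $(y_\ell^s/y_{\ell+1})^\nu=\alpha$. The telescoping identity in (6) gives $y_h^\theta=\alpha$, so this ladder sum tends to $\alpha$.

With one ladder on, $\lim T_e\le\gamma/\nu$. Thus $\lim\Lambda_e\le\mu+2\alpha$, and we take $\alpha<\tau/2$.

*The claim for $\kappa=0$.* Now $\gamma=\theta b^h$ and $\mu=1$. Pass to a subsequence on which all $y_{j\ell}$ converge in $[0,\infty]$. Since $r_h\le z_h$, we have $T_h\ge y_h^\theta$, so $a_h$ is finite.

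We show by downward induction that $a_\ell^b\le a_{\ell+1}$. Suppose that $a_{\ell+1}$ is finite and $a_\ell^b>a_{\ell+1}$. Then, eventually, $y_\ell$ is bounded away from zero and $y_\ell^b\ge ty_{\ell+1}$ for some fixed $t>1$. Let $f$ be the fraction of the rung segment's buyers who choose the lower product, so that
$$\frac f{1-f}=\frac{y_\ell^b}{Ky_{\ell+1}}\ge\frac tK .$$
Margins are nonnegative, so $r_\ell\le fz_\ell+(1-f)z_{\ell+1}$. Hence
$$(\ell+2)M-r_\ell\ge fM+f\log y_\ell+(1-f)\log y_{\ell+1}.$$
Substitute $\log y_{\ell+1}=b\log y_\ell-\log K+\log(1-f)-\log f$, and use $(1-f)\log(1-f)\ge-1$. This gives
$$(\ell+2)M-r_\ell\ge\frac{tK^2}{K+t}-\log K-O(1)=tK-\log K-O(1).$$
Then $T_\ell\to\infty$, a contradiction.

All limits are therefore finite, and $a_h\ge a_0^{b^h}$. It follows that $\liminf T_h\ge a_0^\gamma$.

For the element segment, the bound $-y\log y\le1$ gives
$$r_e\le\sum_{j\ni e}(M-\log y_{j0})\frac{y_{j0}}K\le K\sum_{j\ni e}y_{j0}+\frac3K .$$
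So boundedness of $T_e$ forces $S\ge1$. Thus $\liminf\Lambda_e\ge\sum_{j\ni e}a_{j0}^\gamma\ge S^\gamma\ge1$, and the claim follows from (5).

*Part (c) for $\kappa=0$.* For fixed positive $\mathbf y$ and $M\to\infty$, Table 2 gives
$$\frac{r_e}K\to\sum_{j\ni e}y_{j0},\qquad\frac{(\ell+2)M-r_\ell}{K}\to\frac{y_\ell^b}{y_{\ell+1}}\ \ (\ell<h),\qquad T_h\to y_h^\theta .$$
Take $y_0=1+\alpha$ for "on" and $y_0=\alpha$ for "off." In both, put $y_{\ell+1}=(1+\alpha)y_\ell^b$.

With one ladder on, the element and rung terms tend to zero as $M\to\infty$. As $\alpha\to0$, the limits of the top terms tend to $1$ for "on" and to $0$ for "off." A sufficiently small $\alpha$ gives (c). ∎

**The gap.** Put $\tau=\varepsilon_0g/28$, and fix $M$ as in Lemma 2. In a Yes instance, turn on the ladders of an exact cover and turn off the rest. Then $\sum_e\Lambda_e\le(\mu+\tau)|U|$.

In a No instance, take any margins. Select the triples that have $y_{j0}\ge2/3$ and contain only good elements. These triples are disjoint. An element they leave uncovered is either bad or shares a triple with a bad element, so each bad element accounts for at most seven uncovered elements.

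At least $\varepsilon_0|U|/7$ elements are therefore bad. By Lemma 2,
$$\sum_e\Lambda_e\ge\Big(\mu-\tau+\frac{\varepsilon_0g}7\Big)|U|=(\mu+3\tau)|U|.$$

**Positive rational data.** The nonzero attractions and the unnormalized weights take finitely many values, none of which depends on the matching instance. Fix a small rational $\zeta>0$. Replace each of these values by a rational number within a factor $1\pm\zeta$. Replace each zero attraction by $\zeta/n$, with sensitivity $1$.

Each of the sums $D_k$ and $1+\sum_iA_{ik}e^{-(b_{ik}+\kappa)z_i}$ is at least one, so it changes by a factor within $1\pm2\zeta$. For $\kappa=0$, the sum $\sum_iA_{ik}z_ie^{-b_{ik}z_i}$ is bounded by a constant and changes by $O(\zeta)$. In both cases, each $v_k$ changes by $O(\zeta)$, uniformly over margins and instances. Hence $\sum_e\Lambda_e$ changes by a factor $1+O(\zeta)$.

For a small constant $\zeta$, the ratio between the No bound and the Yes bound remains a constant greater than one. Now $V=-\theta^{-1}\log\sum_e\Lambda_e$ plus a known normalizing constant, so this ratio is a constant additive gap in $\max V$. The construction takes polynomial time, uses only sensitivities $b_L$ and $b_H$, and has $\sum_iA_{ik}$ bounded by a constant. This proves NP-hardness.

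**A disconnected superlevel set.** Apply the construction to three elements and two copies of the triple that contains them. For small $\zeta$, the set $\{\sum_e\Lambda_e\le3(\mu+g/2)\}$ contains both settings with one ladder on and the other off, because $\tau<g/2$.

By Lemma 2(b), this set contains no point at which the elements are bad. It therefore lies in the union of the disjoint closed sets $\{y_{10}\ge2/3,\ y_{20}\le1/3\}$ and $\{y_{10}\le1/3,\ y_{20}\ge2/3\}$, and it meets both. ∎

### A.5 Proof of Theorem 2

For $\mathbf t\in\mathbb R^m$, let $\Phi_{\mathbf t}(\mathbf z)=\sum_ke^{t_k-\beta r_k(\mathbf z)}$. Apply Lemma 1 and Proposition 1 with $\kappa=0$ and $\theta=\beta$. The function $\Phi_{\mathbf t}$ has exactly one stationary point $\mathbf z(\mathbf t)$, which is interior and is its unique minimizer. Its Hessian in $\mathbf z$ is positive definite there, since this property is preserved under a change of coordinates at a stationary point. By the implicit function theorem, $\mathbf z(\mathbf t)$ is smooth.

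*(i)* Take $t_k=\log w_k+\beta r_k(\mathbf z^\circ)$. Then $\Phi_{\mathbf t}(\mathbf z^\circ)=1$ and $\nabla\Phi_{\mathbf t}(\mathbf z^\circ)=-\beta\nabla\pi(\mathbf z^\circ)$. So $\mathbf z^\circ$ is stationary for $\pi$ if and only if it is the unique minimizer of $\Phi_{\mathbf t}$. This is the stated inequality.

*(ii)* By Lemma 1, local maxima are interior, so they are stationary points with negative semidefinite Hessian. Define $\Psi(\mathbf t)=\mathbf t-\beta\,\mathbf r(\mathbf z(\mathbf t))$, where $\mathbf r=(r_1,\dots,r_m)$. As in part (i), the stationary points of $\sum_ke^{\xi_k}r_k$ correspond one-to-one to the solutions of $\Psi(\mathbf t)=\boldsymbol\xi$, through $\mathbf t=\boldsymbol\xi+\beta\mathbf r(\mathbf z)$.

At $\mathbf z(\mathbf t)$, let $J$ be the $m\times n$ Jacobian of $\mathbf r$. Let $W=\mathrm{diag}(e^{\Psi_k(\mathbf t)})$ and $H=\sum_kW_{kk}\nabla^2r_k$. Then
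$$P:=\beta J^{\top}WJ-H=\beta^{-1}\nabla^2\Phi_{\mathbf t}$$
is positive definite. Differentiating the identity $\sum_ke^{t_k-\beta r_k}\nabla r_k=0$ gives $D\mathbf z=P^{-1}J^\top W$. Thus $D\Psi=I-\beta JP^{-1}J^\top W$. This matrix is similar to $I-CC^\top$, where $C=\sqrt\beta\,W^{1/2}JP^{-1/2}$.

Let $\mathcal T$ be the closed set of $\mathbf t$ at which $H\preceq0$. On $\mathcal T$ we have $\beta J^\top WJ\preceq P$, so $C^\top C\preceq I$. Hence $0\le\det D\Psi\le1$ on $\mathcal T$.

Let $f_k$ be the density of $\xi_k$. The area formula for $C^1$ maps (Federer 1969, §3.2.5) gives
$$\mathbb E\,\#\{\mathbf t\in\mathcal T:\Psi(\mathbf t)=\boldsymbol\xi\}=\int_{\mathcal T}|\det D\Psi|\prod_kf_k(\Psi_k(\mathbf t))\,d\mathbf t\le\prod_k\int_{\mathbb R}\ \sup_{0\le u\le\beta\rho_k}f_k(t-u)\,dt .$$
Let $t^*$ be a mode of $f_k$. The last integrand equals $f_k(t)$ for $t<t^*$ and $f_k(t-\beta\rho_k)$ for $t>t^*+\beta\rho_k$. In between, it is at most $\phi$. Its integral is therefore at most $1+\phi\beta\rho_k$. ∎

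### A.6 Proofs of Corollaries 1 and 2

For Corollary 1, profit equals $1-F$ with $\theta=\kappa=1$ and $b_L=b_H=\sigma-1$. Inequality (3) reads $\sigma\le2$, and $x_i$ is a constant multiple of $p_i^{1-\sigma}$. The first statement follows from Proposition 1 and Theorem 1(i). In the hard instances of Theorem 1(ii), Lemma 1 bounds $V$ by a constant. A constant gap in $V$ is then a constant gap in $1-e^{-V}$.

For Corollary 2, fix the margins of a firm's rivals. In each segment, divide the firm's attractions by one plus the rivals' total attraction. The firm's problem then takes the form (1), with attractions no larger than before.

By Lemma 1 and Proposition 1, its best response is unique, has all margins in $(0,Z)$, and is characterized by its first-order conditions. The best response is continuous in the rivals' margins by the maximum theorem. Brouwer's theorem on $[0,Z]^n$ gives an equilibrium. Under mixed CES demand, each firm's profit is $1-e^{-V}$ with $\theta=\kappa=1$, so the same argument applies. ∎
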